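# The Cost of Keeping an Estimate Inside the Validation-Ellipsoid in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—When a parameter is known to lie in an ellipsoid, an affine transformation of an unbiased estimator can reduce its whole mean squared error matrix, but the estimate may leave the ellipsoid. This paper asks whether matrix domination is compatible with estimates that stay inside. For a Gaussian unbiased estimator with known constant covariance, and for all transformations of it with values in the ellipsoid, the answer is governed by one explicit index $\kappa$. In noise units, both the least worst-case bias and the least worst-direction root mean squared error lie between $\kappa-3$ and $\kappa+6$, for every ellipsoid in every dimension. Matrix domination is possible if $\kappa\le1/8$ and impossible if $\kappa\ge3.1$. For the worst ellipsoid in dimension $M$, the unavoidable inflation of the mean squared error is asymptotic to $\varphi^{-5}M$, where $\varphi$ is the golden ratio. The upper bound is attained by an explicit estimator, whereas projection onto the ellipsoid can be worse by an unbounded factor.**

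***Index Terms*—Biased estimation, constrained estimators, Cramér–Rao inequality, ellipsoidal constraints, matrix domination, minimax bias, range-preserving estimators.**

## I. Introduction

Prior knowledge that a parameter belongs to an ellipsoid $\mathcal V$ allows an unbiased estimator to be improved by an affine transformation. Gama, Casaglia and Cernuschi-Frías [1] give closed forms for three ways of doing so. The Min-Max (MM) strategy [2] and the Deepest Minimum Criterion (DMC) [3] reduce the total mean squared error (MSE) on $\mathcal V$. The Linear Matrix Inequality (LMI) strategy [4] reduces the MSE *matrix*, so that no linear combination of the parameters is estimated worse than before.

As remarked in ([1], Section IV-C), these estimates may fall outside $\mathcal V$, and some rule is then needed to bring them back. For MM and DMC, Euclidean projection keeps the guarantee, because it never increases the length of the error. Projection can, however, increase the error in a particular direction. This leaves a question about the LMI strategy: *is there any estimator that takes its values in $\mathcal V$ and still achieves matrix domination, and if not, how close can one get?*

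Several earlier results suggest an obstruction. Estimators confined to the parameter set, called range-preserving by Hoeffding [5], typically cannot be unbiased. Somekh-Baruch, Leshem and Saligrama [6] prove this for compact sets, including ellipsoids, but do not determine the size of the bias. Under order and cone restrictions, the maximum likelihood estimator can be worse than the unrestricted one for some linear combinations [7], [8]. Those results concern one particular estimator. Abowd *et al.* [9] prove an obstruction for all algorithms in a different setting: forcing differentially private counts to be nonnegative degrades either the individual counts or their sum. Their bounds are orders of magnitude. For ellipsoids, Pinsker's theory [10] gives sharp asymptotics, but for the total MSE, where staying inside costs nothing.

This paper treats a Gaussian unbiased estimator with known covariance and has four aims. First, an index $\kappa$ is introduced, and a range-preserving estimator is constructed whose root MSE is at most $\kappa+6$ noise units in every direction (Section III). Second, every range-preserving transformation of the unbiased estimator is shown to have bias at least $\kappa-3$ somewhere in $\mathcal V$ (Section IV). For this model, the nonexistence theorem of [6] thus becomes a formula for the minimax bias, with an additive error independent of the ellipsoid and of the dimension. Third, exact matrix domination is shown to be possible for $\kappa\le1/8$ and impossible for $\kappa\ge3.1$ (Section V). Fourth, the new estimator is related to the three affine strategies and compared with projection (Section VI). The problem is formulated in Section II, the filter example of [1] is examined in Section VII, and Section VIII concludes.

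Matrices and vectors are written in boldface, and $\|\cdot\|$ is the Euclidean norm. For symmetric matrices, $\mathbf X\le\mathbf Y$ and $\mathbf X<\mathbf Y$ mean that $\mathbf Y-\mathbf X$ is positive semidefinite and positive definite, respectively. Also, $a_+=\max\{a,0\}$ and $\varphi=(1+\sqrt5)/2$.

## II. Range-Preserving Estimation

Throughout, $\mathbf h_U\sim\mathcal N(\boldsymbol\theta,\boldsymbol\Sigma_U)$ with $\boldsymbol\Sigma_U>0$ known, and $\boldsymbol\theta$ belongs to the known validation-ellipsoid

$$\mathcal V=\{\boldsymbol\theta\in\mathbb R^M:(\boldsymbol\theta-\boldsymbol\theta_F)^T\mathbf F(\boldsymbol\theta-\boldsymbol\theta_F)\le1\},\qquad \mathbf F>0 .$$

An estimator $\mathbf h$ is *range-preserving* if it is a Borel function of $\mathbf h_U$ with values in $\mathcal V$. Its bias is $\mathbf e(\boldsymbol\theta)=\mathbb E[\mathbf h]-\boldsymbol\theta$, and its MSE matrix is $\boldsymbol\Sigma_{\mathbf h}(\boldsymbol\theta)=\mathbb E[(\mathbf h-\boldsymbol\theta)(\mathbf h-\boldsymbol\theta)^T]$.

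If $\mathbf h_U$ is sufficient, as in Gaussian linear regression, nothing is gained by using the full sample or by randomizing. Indeed, conditioning on $\mathbf h_U$ keeps the values in $\mathcal V$, preserves the bias, and does not increase the MSE matrix.

Define the *inflation factor* and the *worst-case bias* by

$$\begin{aligned}\rho(\mathbf h)&=\min\{\rho:\boldsymbol\Sigma_{\mathbf h}(\boldsymbol\theta)\le\rho\,\boldsymbol\Sigma_U\ \ \forall\boldsymbol\theta\in\mathcal V\},\\ \beta(\mathbf h)&=\max_{\boldsymbol\theta\in\mathcal V}\|\boldsymbol\Sigma_U^{-1/2}\mathbf e(\boldsymbol\theta)\|.\end{aligned}\tag{1}$$

Since $\boldsymbol\Sigma_{\mathbf h}\ge\mathbf e\mathbf e^T$, one has $\beta(\mathbf h)^2\le\rho(\mathbf h)$. The matrix domination inequality ([1], (41)) reads $\rho(\mathbf h)\le1$.

*Range-Preserving Problem:* Find the infima $\rho^\star$ and $\beta^\star$ of (1) over all range-preserving estimators, and decide whether one of them has $\rho(\mathbf h)\le1$.

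Both quantities in (1) are invariant under invertible affine changes of coordinates. Let $0<f_1\le\dots\le f_M$ be the eigenvalues of $\boldsymbol\Sigma_U\mathbf F$. From now on, the problem is taken in the canonical form

$$\mathbf h_U=\mathbf x=\boldsymbol\theta+\mathbf z,\qquad \mathbf z\sim\mathcal N(\mathbf 0,\mathbf I),\qquad \mathcal V=\Big\{\boldsymbol\theta:\sum_if_i\theta_i^2\le1\Big\}.$$

Let $\mathcal T=\{\mathbf t\in[0,\infty)^M:\sum_if_it_i=1\}$. The *index* $\kappa\ge0$ is defined by

$$\kappa^2=\sup_{\mathbf t\in\mathcal T}\ \min_{\mathbf d\in\mathbb R^M}\Big\{\sum_i(1-d_i)^2t_i\ :\ \sum_if_i(1+t_i)d_i^2\le1\Big\}.\tag{2}$$

To read (2), regard the $t_i$ as the second moments of a prior on the surface of $\mathcal V$. The inner problem asks for the least average squared bias of a linear estimator $(d_ix_i)$ that satisfies the ellipsoidal constraint *on average*.

*Lemma 1:* ***Properties of the Index.***

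(a) Deleting some of the $f_i$ does not increase $\kappa$.

(b) For a ball of radius $R$, $\ \kappa=R\big(1-R/\sqrt{R^2+M}\big)$.

(c) For every $\mathbf t\in\mathcal T$,
$$\kappa\ge\frac{\sum_if_it_i/(1+t_i)}{2\big(\sum_if_i^2t_i\big)^{1/2}}.$$

(d) For $0\le k\le M$, $\ \kappa^2\le\varphi^{-5}k+1/f_{k+1}$, where $1/f_{M+1}=0$. The ball with $R^2=M/\varphi$ has $\kappa^2=\varphi^{-5}M$.

*Proof:* (a) Put $t_i=0$ on the deleted coordinates. Then $d_i=0$ is optimal there.

(b) The choice $d_i=R/\sqrt{R^2+M}$ is feasible for every $\mathbf t$ and gives the stated value. When the $t_i$ are equal, the inner problem projects $(1,\dots,1)$ onto a centered ball, so this choice is optimal.

(c) Let $\mathbf d$ be feasible. Multiply the inequality $2d_it_i\le(1+t_i)d_i^2+t_i-t_i/(1+t_i)$ by $f_i$ and add over $i$. This gives
$$\sum_i\frac{f_it_i}{1+t_i}\le2\sum_if_it_i(1-d_i),$$
and the Cauchy–Schwarz inequality gives the claim.

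(d) Take $d_i=\sqrt{t_i/(1+t_i)}$ for $i\le k$ and $d_i=0$ otherwise, which is feasible. The indices $i>k$ contribute at most $1/f_{k+1}$. With $u=\sqrt{t/(1+t)}$, each remaining term has the form

$$t(1-u)^2=\frac{u^2(1-u)}{1+u}.\tag{3}$$

Its derivative in $u$ has the sign of $1-u-u^2$. Thus (3) is unimodal, with maximum $\varphi^{-5}$ at $u=t=1/\varphi$. The last claim follows from (b). □

## III. The First-Entry Estimator

The estimator constructed here moves the observation along a path of diagonal shrinkages and stops as soon as it enters $\mathcal V$. The path comes from the Lagrangian of (2).

### A. Closed Form for the Shrinkage Factors

For $\lambda>0$, write $y_i=\lambda f_i$ and $\mu_0=\lambda/(1+y_1)$, so that $\mu_0<1/f_1$. For $\mu\ge\mu_0$, define

$$d_i=\min\{d\ge0:(1-d)^2+y_id^2\le\mu f_i\}=\frac{1-\Delta_i}{1+y_i},\tag{4}$$

where $\Delta_i=\min\big\{1,\sqrt{\mu f_i(1+y_i)-y_i}\big\}$.

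Call $i$ *active* if $\mu f_i<1$. In that case $d_i>0$ and the constraint in (4) holds with equality. Otherwise $d_i=0$. Dividing the constraint by $f_i$ shows that it weakens as $f_i$ grows. This observation and $\Delta_i\ge0$ give

$$1>d_1\ge\dots\ge d_M\ge0,\qquad y_id_i\le1-d_i .\tag{5}$$

Finally, set

$$\Psi(\lambda,\mu)=\mu-\lambda+\sum_iy_id_i^2,\qquad t_i(\lambda,\mu)=\frac{y_id_i}{\Delta_i},\tag{6}$$

the second definition being for $\mu>\mu_0$.

*Lemma 2:* ***Saddle Point.*** For each $\lambda>0$ there is a unique $\mu(\lambda)\in(\mu_0,1/f_1)$ with $\sum_if_it_i(\lambda,\mu(\lambda))=1$. It minimizes $\Psi(\lambda,\cdot)$ on $[\mu_0,\infty)$, and

$$\kappa^2=\sup_{\lambda>0}\Psi(\lambda,\mu(\lambda)).\tag{7}$$

The matrices $\mathbf D_\lambda=\operatorname{diag}\big(d_i(\lambda,\mu(\lambda))\big)$, with $\mathbf D_0=\mathbf I$, are continuous in $\lambda\in[0,\infty)$ and tend to $\mathbf 0$ as $\lambda\to\infty$.

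*Proof:* The sum $\sum_if_it_i(\lambda,\mu)$ is jointly continuous. It decreases strictly from $\infty$ to $0$ as $\mu$ crosses $(\mu_0,1/f_1)$. Hence $\mu(\lambda)$ exists, is unique, and is continuous.

The Lagrangian of the inner problem in (2) is
$$\mathcal L_\lambda(\mathbf t,\mathbf d)=\sum_i\big[(1-d_i)^2t_i+y_i(1+t_i)d_i^2\big]-\lambda .$$
That problem is convex, and $\mathbf d=\mathbf 0$ is strictly feasible. Strong duality and an exchange of suprema give
$$\kappa^2=\sup_{\lambda>0}\ \sup_{\mathbf t\in\mathcal T}\ \min_{\mathbf d}\mathcal L_\lambda(\mathbf t,\mathbf d).$$
The value $\lambda=0$ can be omitted because $\min_{\mathbf d}\mathcal L_0=0$ and $\mathcal L_\lambda\ge-\lambda$.

By (4), $\mathcal L_\lambda(\mathbf t,\mathbf d(\lambda,\mu))\le\Psi(\lambda,\mu)$ for all $\mathbf t\in\mathcal T$ and $\mu\ge\mu_0$. Equality holds for $\mu=\mu(\lambda)$ and $\mathbf t=\mathbf t(\lambda,\mu(\lambda))$. At that point $\partial\mathcal L_\lambda/\partial d_i=2(y_id_i-\Delta_it_i)=0$, so $\mathbf d$ is a minimizer. Therefore
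$$\sup_{\mathbf t}\min_{\mathbf d}\mathcal L_\lambda=\Psi(\lambda,\mu(\lambda))=\min_{\mu\ge\mu_0}\Psi(\lambda,\mu),$$
which proves (7).

The limit at infinity follows from $d_i\le1/(1+\lambda f_i)$. For the limit at zero, note that for each $\lambda$ some active $j$ has $f_jt_j\ge1/M$. Hence
$$(\mu(\lambda)-\lambda)f_j\le\Delta_j^2\le(M\lambda f_j^2)^2 .$$
Thus $\mu(\lambda)\to0$ as $\lambda\to0$, and (4) gives $d_i\to1$ for every $i$. □

The *first-entry estimator* is

$$\mathbf h_E(\mathbf x)=\mathbf D_{\hat\lambda}\,\mathbf x,\qquad \hat\lambda=\min\{\lambda\ge0:\mathbf D_\lambda\mathbf x\in\mathcal V\}.\tag{8}$$

By Lemma 2 the minimum exists and is lower semicontinuous in $\mathbf x$, so $\mathbf h_E$ is range-preserving.

### B. Performance

*Theorem 1:* ***Upper Bound.*** For every ellipsoid, $\sqrt{\rho(\mathbf h_E)}\le\kappa+6$.

*Proof:* Fix $\boldsymbol\theta\in\mathcal V$ and a unit vector $\mathbf c$, and put $B(\lambda)=\|(\mathbf I-\mathbf D_\lambda)\boldsymbol\theta\|$. Then

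$$|\mathbf c^T(\mathbf h_E-\boldsymbol\theta)|\le|\mathbf c^T\mathbf D_{\hat\lambda}\mathbf z|+B(\hat\lambda).\tag{9}$$

The first term is treated as for ordered smoothers [11]. By (5) and summation by parts, it is at most $\max_k|\sum_{i\le k}c_iz_i|$. By Doob's inequality, its $L^2$ norm is at most $2$.

For the second term it will be shown that

$$\mathbb P\{B(\hat\lambda)>s\}\le e^{-(s-\kappa)^2/13}\qquad\text{for all }s>\kappa .\tag{10}$$

The function $B$ is deterministic and continuous, with $B(0)=0$. If it never equals $s$, the event in (10) is empty. Otherwise, let $\lambda>0$ be the first point at which $B(\lambda)=s$. The event then implies $\hat\lambda>\lambda$, and hence $\mathbf D_\lambda\mathbf x\notin\mathcal V$. Only this one deterministic value of $\lambda$ has to be examined, even though $B$ need not be monotone.

Take $\mu=\mu(\lambda)$ and put
$$w_i=y_id_i^2,\qquad q=\lambda-\sum_iw_i(1+\theta_i^2),\qquad G=q+\kappa^2 .$$
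The event $\mathbf D_\lambda\mathbf x\notin\mathcal V$ is the event $W>q$, where $W=\sum_iw_i(x_i^2-1-\theta_i^2)$.

By (4), $s^2+\sum_iw_i\theta_i^2\le\mu$. By (7), $\sum_iw_i\le\kappa^2+\lambda-\mu$. Adding these gives

$$G\ge s^2,\qquad\text{and so}\qquad q>0.\tag{11}$$

Next, let $\bar d=1/(1+y_1)$, so that $d_i\le\bar d$ and $\mu\ge\lambda\bar d$. Then
$$\sum_iw_i\le\kappa^2+\lambda(1-\bar d),\qquad\sum_iw_i\theta_i^2\le\lambda\bar d^2,$$
and consequently $G\ge\lambda\bar d(1-\bar d)$. By (5), $w_i\le d_i(1-d_i)\le\min\{\bar d,1/4\}$. It follows that

$$\sum_iw_i^2\le\frac{\kappa^2}4+\lambda\bar d(1-\bar d)\le\frac{\kappa^2}4+G,\qquad\sum_iw_i^2\theta_i^2\le s^2\le G .$$

Thus $v=\sum_iw_i^2(1+2\theta_i^2)$ satisfies $4v+q\le13G$.

The remaining step is the usual Chernoff bound for Gaussian quadratic forms, as in [12]. For $0\le u<2$,
$$\log\mathbb E[e^{uW}]=\sum_i\Big[-uw_i-\tfrac12\log(1-2uw_i)+\frac{2u^2w_i^2\theta_i^2}{1-2uw_i}\Big]\le\frac{u^2v}{1-u/2}.$$
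The choice $u=2q/(4v+q)$ yields
$$\mathbb P\{W>q\}\le\exp\Big(-\frac{q^2}{4v+q}\Big)\le\exp\Big(-\frac{(G-\kappa^2)^2}{13G}\Big).$$
By (11), $(G-\kappa^2)/\sqrt G\ge\sqrt G-\kappa\ge s-\kappa$. This proves (10).

Integrating (10) gives $\mathbb E[(B(\hat\lambda)-\kappa)_+^2]\le13$. The $L^2$ norm of (9) is therefore at most $2+\kappa+\sqrt{13}<\kappa+6$. □

## IV. The Bias of Range-Preserving Estimators

The converse uses the Cramér–Rao inequality as a differential inequality for the mean of the estimator, an idea of Hodges and Lehmann [13]. That inequality is averaged against a Gaussian prior of Pinsker's type [10], multiplied by a factor that vanishes quadratically on the boundary, as the prior in [14] does. The main point is to place this prior at the right depth inside $\mathcal V$, whatever the shape of $\mathcal V$.

*Theorem 2:* ***Lower Bound.*** Every range-preserving estimator $\mathbf h$ satisfies

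$$\kappa^2\le\beta(\mathbf h)^2+8\,\beta(\mathbf h)^{2/3}+\tfrac14 .\tag{12}$$

*Proof:* It suffices to prove (12) with $\beta(\mathbf h)$ replaced by an arbitrary positive number $\beta\ge\beta(\mathbf h)$. Put $s=2\beta^{2/3}$. By Lemma 1(d), $\kappa^2\le1/f_1$, so the claim is immediate if $f_1^{-2}\le2s^2$. Assume that $f_1^{-2}>2s^2$, and fix $\lambda>0$. By Lemma 2, it is enough to find one $\mu\ge\mu_0$ with $\Psi(\lambda,\mu)\le\beta^2+8\beta^{2/3}+1/4$.

*Step 1: A pointwise inequality.* The mean $\mathbf m(\boldsymbol\theta)=\mathbb E[\mathbf h]$ is smooth on $\mathbb R^M$, and $\partial_im_i=\mathbb E[z_ih_i]$. Hence $\operatorname{Var}h_i\ge(\partial_im_i)^2$. Since $\sum_if_ih_i^2\le1$,

$$\sum_if_i\big[m_i^2+(\partial_im_i)^2\big]\le1.\tag{13}$$

Let $\mu\in[\mu_0,1/f_1)$, and let $\mathcal A\ni1$ be its set of active indices. Let $\mathcal V_{\mathcal A}$ be the section of $\mathcal V$ on which the inactive coordinates vanish. On $\mathcal V_{\mathcal A}$, define
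$$\eta=\mu\Big(1-\sum_if_i\theta_i^2\Big),\qquad r_i=m_i-d_i\theta_i=e_i+(1-d_i)\theta_i .$$
Adding $\lambda$ times (13) to $\|\mathbf e\|^2\le\beta^2$ gives
$$\beta^2+\lambda\ge\sum_{i\in\mathcal A}T_i,\qquad T_i=e_i^2+y_im_i^2+y_i(\partial_im_i)^2 .$$
For active $i$, equality in (4) gives
$$T_i=\mu f_i\theta_i^2-2\Delta_i\theta_ir_i+(1+y_i)r_i^2+y_i(d_i+\partial_ir_i)^2 .$$
Discarding nonnegative terms yields, with $\mathcal J=\mathcal A$,

$$\beta^2+\tfrac14\ge\Psi(\lambda,\mu)-\eta+\sum_{i\in\mathcal J}\big[r_i^2+2(y_id_i\,\partial_ir_i-\Delta_i\theta_ir_i)\big].\tag{14}$$

If $\mu=\mu_0$, then $\Delta_1=0$, so
$$T_1\ge\mu f_1\theta_1^2\ge\mu f_1\theta_1^2+y_1d_1^2-\tfrac14 .$$
In that case (14) also holds with $\mathcal J=\mathcal A\setminus\{1\}$.

*Step 2: Choice of the prior.* Let $\pi_\mu$ be the probability law on $\mathcal V_{\mathcal A}$ with density proportional to

$$\exp\Big(-\sum_{i\in\mathcal A}\frac{\Delta_i\theta_i^2}{2y_id_i}\Big).\tag{15}$$

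For $\mu>\mu_0$, this is $\mathcal N(\mathbf 0,\operatorname{diag}t_i(\lambda,\mu))$ conditioned on $\mathcal V$. The $t_i$ are continuous in $\mu$, so $\mathbb E_{\pi_\mu}[\eta^2]$ is continuous on $(\mu_0,1/f_1)$. It is also continuous at $\mu_0$, because the active set is constant near $\mu_0$ and (15) converges uniformly. As $\mu\to1/f_1$, all the $t_i$ tend to zero, and $\mathbb E_{\pi_\mu}[\eta^2]\to f_1^{-2}>2s^2$.

A prior $\pi$ satisfying

$$\mathbb E_\pi[\eta^2]=2s^2\tag{16}$$

is now chosen in one of two ways.

- If $\mathbb E_{\pi_{\mu_0}}[\eta^2]\le2s^2$, the intermediate value theorem gives a $\mu$ for which $\pi=\pi_\mu$ satisfies (16). Take $\mathcal J=\mathcal A$.
- Otherwise, take $\mu=\mu_0$ and $\mathcal J=\mathcal A\setminus\{1\}$, and condition $\pi_{\mu_0}$ on $\theta_1=a$, where $f_1a^2<1$. The conditional mean of $\eta^2$ is continuous in $a$, exceeds $2s^2$ for some $a$, and is at most $\mu_0^2(1-f_1a^2)^2$. Hence one of these conditional laws satisfies (16).

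In both cases, $\pi$ has density proportional to (15) in the coordinates $\mathcal J$, on a section of $\mathcal V$ on whose boundary $\eta$ vanishes. If $\mathcal J$ is empty, $\pi$ is a point mass. Moreover, $\eta>0$ almost surely.

*Step 3: The third moment.* The density (15) is log-concave and $\eta$ is concave. Marginals of log-concave functions are log-concave [15], so $S(u)=\pi\{\eta>u\}$ is log-concave, with $S(0)=1$. This is also clear for a point mass.

The classical comparison with the exponential law [16] now applies. Since $\log S(u)+u/s$ is concave and vanishes at $0$, the difference $S(u)-e^{-u/s}$ is nonnegative up to some finite $u_0$ and nonpositive afterwards. By (16), its integral against $u\,du$ is zero. Therefore

$$\mathbb E_\pi[\eta^3]-6s^3=3\int_0^\infty u(u-u_0)\big(S(u)-e^{-u/s}\big)\,du\le0.\tag{17}$$

*Step 4: Averaging.* For $i\in\mathcal J$, integration by parts in $\theta_i$ has no boundary term and gives
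$$\mathbb E_\pi\big[\eta^2(y_id_i\,\partial_ir_i-\Delta_i\theta_ir_i)\big]=4\mu f_iy_id_i\,\mathbb E_\pi[\eta\,\theta_ir_i].$$
By (5) and $\mu f_i<1$, one can write $\mu f_iy_id_i=\alpha_i(1-d_i)$ with $0\le\alpha_i\le1$. Hence
$$\mu f_iy_id_i\,\theta_ir_i=\alpha_i(r_i-e_i)r_i\ge-|e_ir_i| .$$

Multiply (14) by $\eta^2$ and average over $\pi$. The sum over $\mathcal J$ contributes at least
$$\mathbb E_\pi\sum_{i\in\mathcal J}\big(\eta^2r_i^2-8\eta|e_ir_i|\big)\ge-16\,\mathbb E_\pi\|\mathbf e\|^2\ge-16\beta^2 .$$
Using (16) and (17),
$$\Psi(\lambda,\mu)\le\beta^2+\frac14+\frac{6s^3+16\beta^2}{2s^2}=\beta^2+\frac14+8\beta^{2/3}.\qquad\square$$

*Corollary 1:* ***Minimax Bias and Inflation.*** For every ellipsoid, every $\boldsymbol\Sigma_U>0$ and every $M$,

$$\kappa-3\ \le\ \beta^\star\ \le\ \sqrt{\rho^\star}\ \le\ \sqrt{\rho(\mathbf h_E)}\ \le\ \kappa+6.\tag{18}$$

The supremum of $\rho^\star$ over all ellipsoids in dimension $M$ is $\varphi^{-5}M+O(\sqrt M)$.

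*Proof:* Since $\beta^{2/3}\le(2\beta+1)/3$, the right side of (12) is at most $(\beta(\mathbf h)+3)^2$. Together with Theorem 1, this gives (18). The last claim follows from Lemma 1(d). □

In particular, along any sequence of problems with $\kappa\to\infty$, the ratio $\rho^\star/\kappa^2$ tends to $1$ and $\mathbf h_E$ is asymptotically optimal.

## V. The LMI Criterion Under the Range Constraint

The bounds (18) cannot establish exact domination. For small $\kappa$, this is obtained by discarding the short axes and projecting in the remaining ones.

### A. Projection and Curvature

Let $\mathbf h_P$ be the Euclidean projection of $\mathbf x$ onto $\mathcal V$ in canonical coordinates. This is the constrained maximum likelihood estimator.

*Lemma 3:* ***MSE Matrix of the Projection.*** Let $H=f_1^{-1/2}\sum_{i\ge2}f_i$, and let $\gamma$ be the positive root of $\gamma^2=1+H\gamma$. With $\mathbf g=\mathbf x-\mathbf h_P$,

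$$\boldsymbol\Sigma_{\mathbf h_P}(\boldsymbol\theta)\le\mathbf I-\Big(\frac2{\gamma^2}-1\Big)\mathbb E[\mathbf g\mathbf g^T]\qquad\forall\boldsymbol\theta\in\mathcal V,\tag{19}$$

and $\mathbb E[\mathbf g\mathbf g^T]>0$. In particular, $\boldsymbol\Sigma_{\mathbf h_P}<\mathbf I$ on $\mathcal V$ if $H<1/\sqrt2$.

*Proof:* Write a point outside $\mathcal V$ as $\mathbf x=\mathbf p+u\mathbf n$, where $\mathbf p$ is on the surface, $\mathbf n$ is the outward unit normal at $\mathbf p$, and $u>0$. Then $\mathbf g=u\mathbf n$. Put
$$\mathbf N_k=\mathbb E\big[u^k\,\mathbf n\mathbf n^T\,\mathbf 1_{\{\mathbf x\notin\mathcal V\}}\big].$$
The normals cover all directions, so $\mathbf N_2=\mathbb E[\mathbf g\mathbf g^T]>0$.

The map $\mathbf g$ is the Lipschitz gradient of the convex function $\frac12\operatorname{dist}(\mathbf x,\mathcal V)^2$. Its Jacobian $\mathbf J$ is therefore symmetric positive semidefinite almost everywhere. Outside $\mathcal V$ it satisfies $\mathbf J\mathbf n=\mathbf n$, so $\mathbf J\ge\mathbf n\mathbf n^T$ there. Gaussian integration by parts gives

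$$\boldsymbol\Sigma_{\mathbf h_P}=\mathbf I-2\,\mathbb E[\mathbf J]+\mathbf N_2\le\mathbf I-2\mathbf N_0+\mathbf N_2.\tag{20}$$

With $\mathbf F=\operatorname{diag}(f_i)$, the principal curvatures $k_j$ at $\mathbf p$ have sum
$$\frac{\operatorname{tr}\mathbf F-\mathbf n^T\mathbf F\mathbf n}{\|\mathbf F\mathbf p\|}\le H .$$
In the coordinates $(\mathbf p,u)$, the density of $\mathbf x$ is proportional to
$$\omega(u)=e^{-\|\mathbf p+u\mathbf n-\boldsymbol\theta\|^2/2}\prod_j(1+uk_j).$$
Since $\mathbf n^T(\mathbf p-\boldsymbol\theta)\ge0$, one has $\omega'\le(H-u)\omega$. Multiplying by $u$ and integrating over $u>0$ gives
$$\int u^2\omega\le\int\omega+H\int u\,\omega .$$
By the Cauchy–Schwarz inequality, $\int u^2\omega\le\gamma^2\int\omega$ for every $\mathbf p$. Hence $\mathbf N_2\le\gamma^2\mathbf N_0$, and (20) gives (19). Finally, $\gamma<\sqrt2$ exactly when $H<1/\sqrt2$. □

### B. Existence of a Dominating Estimator

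*Theorem 3:* ***Criterion for Matrix Domination.*** If $\kappa\le1/8$, some range-preserving estimator satisfies $\boldsymbol\Sigma_{\mathbf h}(\boldsymbol\theta)<\boldsymbol\Sigma_U$ for all $\boldsymbol\theta\in\mathcal V$. If $\kappa\ge3.1$, no range-preserving estimator has $\rho(\mathbf h)\le1$.

*Proof:* If $\rho(\mathbf h)\le1$, then $\beta(\mathbf h)\le1$, and (12) gives $\kappa^2\le9.25<3.1^2$.

Now suppose $\kappa\le1/8$. By Lemma 1(a) and (b), each semi-axis $a=f_i^{-1/2}$ satisfies
$$a\big(1-a/\sqrt{1+a^2}\big)\le1/8 .$$
The left side is unimodal by (3), and it exceeds $0.2$ at $a=1/3$ and at $a=2$. Hence, for some $k$, the first $k$ semi-axes exceed $2$ and the others are below $1/3$. If $k=0$, the estimator $\mathbf h=\mathbf 0$ works. Assume $k\ge1$.

Put $S_j=\sum_{i=2}^jf_i$. It is claimed that $S_j\le\sqrt{f_1/3}$ for $j\le k$. This holds for $j=1$. If it holds for $j-1$, then $S_j<1/\sqrt{12}+1/4<1$. Apply Lemma 1(c) with $t_1=(1-S_j)/f_1$, with $t_2=\dots=t_j=1$, and with the other $t_i$ zero. This gives
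$$\frac18\ge\frac{S_j}{4\sqrt{f_1+S_j^2}},$$
which is the claim for $j$.

The section of $\mathcal V$ spanned by the first $k$ axes therefore has $H\le1/\sqrt3$. Hence $\gamma<4/3$ and $2/\gamma^2-1>1/8$.

Split vectors after the $k$th coordinate, as in $\mathbf x=(\mathbf x',\mathbf x'')$. Let $\mathbf h=(\mathbf h',\mathbf 0)$, where $\mathbf h'$ is the projection of $\mathbf x'$ onto that section. For $\boldsymbol\theta\in\mathcal V$, the vector $\boldsymbol\theta'$ belongs to the section and $\|\boldsymbol\theta''\|\le1/3$.

Given $\mathbf c\ne\mathbf 0$, put $\xi=\mathbf c'^T(\mathbb E[\mathbf h']-\boldsymbol\theta')$ and $\zeta=\mathbf c''^T\boldsymbol\theta''$. Apply (19) to the section, and use $\mathbb E[(\mathbf c'^T\mathbf g)^2]\ge\xi^2$. This gives
$$\mathbf c^T\boldsymbol\Sigma_{\mathbf h}\mathbf c\le\|\mathbf c'\|^2-\frac{\xi^2}8-2\xi\zeta+\zeta^2\le\|\mathbf c'\|^2+9\zeta^2\le\|\mathbf c\|^2 .$$
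The first inequality is strict if $\mathbf c'\ne\mathbf 0$. If $\mathbf c'=\mathbf 0$, the left side equals $\zeta^2\le\|\mathbf c\|^2/9$. □

### C. Spherical Validation-Regions

In high dimension, domination on a ball is first lost and then regained as the radius grows.

*Corollary 2:* ***Balls.*** Let $\mathcal V$ be a ball of radius $R$ in canonical coordinates. A range-preserving estimator with $\rho(\mathbf h)\le1$ exists if $R\le1$ or $R>\sqrt2\,(M-1)$. None exists if $2\le R\le M/2-5$.

*Proof:* For $R\le1$, take $\mathbf h=\mathbf 0$. For $R>\sqrt2(M-1)$, apply Lemma 3 with $H=(M-1)/R$.

For the last claim, average $\mathbf O^T\mathbf h(\mathbf O\mathbf x)$ over all orthogonal matrices $\mathbf O$. The result is range-preserving, has no larger worst-case bias, and has mean of the form $\alpha(\|\boldsymbol\theta\|)\,\boldsymbol\theta$. At $\boldsymbol\theta=(R,0,\dots,0)$, inequality (13) gives $\alpha(R)^2(R^2+M-1)\le R^2$. Therefore
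$$\beta(\mathbf h)\ge R\Big(1-\frac R{\sqrt{R^2+M-1}}\Big).$$
For $R>1$, the right side exceeds $1$ exactly when
$$M-1>2R+3+\frac4{R-1}+\frac1{(R-1)^2}.$$
This holds for $2\le R\le M/2-5$. □

For example, let $\mathbf h_U$ be the mean of $n$ independent Gaussian samples with covariance $\sigma^2\mathbf I$, and let $\|\boldsymbol\theta\|\le r$. Then $R^2=nr^2/\sigma^2$. The standing assumption ([1], (13)) holds once $n\ge M\sigma^2/r^2$. For large $M$, range-preserving matrix domination is regained only when $n$ is of order $M^2\sigma^2/r^2$.

## VI. Comparison With the Affine Estimators and Their Projections

The family (4) connects the three strategies of [1], under the size assumptions on $\mathcal V$ made there.

- At $\lambda=\mu=1$, it gives $d_i=(1-f_i)/(1+f_i)$. This is the LMI solution ([1], (54)) in canonical coordinates.
- As $\lambda\to0$ with $\mu$ fixed, it gives Pinsker's weights $(1-\sqrt{\mu f_i})_+$. For $\boldsymbol\Sigma_U=\mathbf I$, these are the MM solution when $\sqrt\mu=\operatorname{tr}\mathbf F^{1/2}/(1+\operatorname{tr}\mathbf F)$, and the DMC solution when $\sqrt\mu$ is twice that value.

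The first-entry estimator selects a member of this family from the data. Projecting the unbiased estimator or the LMI estimator is not a substitute. The ellipsoid below is essentially the one used by Zhang [17] to show that projection can be suboptimal in total MSE; see also [18].

*Proposition 1:* ***Failure of Projection.*** Let $\boldsymbol\Sigma_U=\mathbf I$ and $M\ge16$, and let $\mathcal V$ have semi-axes $M^{1/4},2,\dots,2$. Then $\rho(\mathbf h_E)<65$. The projections onto $\mathcal V$ of $\mathbf x$ and of the LMI estimator both have $\rho\ge(1/4-o(1))\sqrt M$ as $M\to\infty$.

*Proof:* Lemma 1(d) gives $\kappa^2\le\varphi^{-5}+4$, and the first claim follows from Theorem 1.

Let $\boldsymbol\theta=(M^{1/4},0,\dots,0)$, and let $(v_1,\mathbf v'')$ be the vector being projected. In both cases $|v_1|\le|x_1|$ and $\|\mathbf v''\|\ge\frac35\|(z_2,\dots,z_M)\|$. For some Lagrange multiplier $\nu\ge0$, the projection equals
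$$\Big(\frac{v_1}{1+\nu/\sqrt M},\ \frac{\mathbf v''}{1+\nu/4}\Big).$$
Its second block has norm at most $2$, so $\nu\ge2\|\mathbf v''\|-4$. This exceeds $\sqrt M$ with probability tending to one. On that event, the error in the first coordinate is at least $(M^{1/4}-|z_1|)/2$, which gives the second claim. □

## VII. Illustrative Example

Consider the symmetric lowpass FIR filter of ([1], Section VII), with $2M-1$ taps and cutoff frequency between $\omega_L$ and $\omega_H$. The tap at distance $k$ from the center is bounded in absolute value by $\omega_H/(\pi k)$. As in [1], let $\mathcal V$ be the minimum-volume ellipsoid containing the resulting box. Its semi-axes are $\sqrt M$ times the half-widths of the box.

Suppose that the whole response to a unit impulse is observed in white Gaussian noise of variance $\sigma_v^2$. Each noncentral tap is then measured twice. Apart from one semi-axis for the central tap, the canonical semi-axes are
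$$\frac Lk,\quad k=1,\dots,M-1,\qquad\text{where}\quad L=\frac{\sqrt{2M}\,\omega_H}{\pi\sigma_v}.$$

Let $M\to\infty$ with $\sigma_v$, $\omega_L$ and $\omega_H$ fixed, and put $K=\lfloor L^{2/3}\rfloor$. In Lemma 1(c), give the taps $k=1,\dots,K$ the common value $\tau=L^2/\sum_{k\le K}k^2$, which tends to $3$, and give the other taps the value zero. Then
$$\kappa\ge\frac{L}{2K(1+\tau)}=\Big(\frac18-o(1)\Big)L^{1/3}.$$
At most $K+1$ semi-axes exceed $L/(K+1)$, so Lemma 1(d) gives
$$\kappa^2\le\varphi^{-5}(K+1)+L^{2/3}.$$

By Corollary 1, $\rho^\star$ is of exact order $M^{1/3}$. Thus, for every estimator confined to this ellipsoid, there are a point of the ellipsoid and a linear combination of taps whose MSE exceeds that of least squares by a factor of at least this order. The first-entry estimator attains the optimal factor asymptotically.

## VIII. Conclusion

For a Gaussian unbiased estimator with known covariance, keeping the estimate inside the validation-ellipsoid costs nothing in total MSE, but it can make matrix domination impossible. The minimax bias and the square root of the least inflation factor both equal the index (2) up to universal additive constants, and the first-entry estimator attains this accuracy on every ellipsoid.

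Exact domination is possible for $\kappa\le1/8$ and impossible for $\kappa\ge3.1$. Between these values the least inflation factor is bounded by a universal constant, but exact domination has been decided here only in the cases covered by Lemma 3 and Corollary 2.

## References

[1] F. Gama, D. Casaglia, and B. Cernuschi-Frías, "Analysis and comparison of biased affine estimators," *IEEE Trans. Signal Process.*, vol. 63, 2015, doi: 10.1109/TSP.2014.2385663.

[2] Y. C. Eldar, "MSE bounds with affine bias dominating the Cramér-Rao bound," *IEEE Trans. Signal Process.*, vol. 56, no. 8, pp. 3824–3836, 2008.

[3] B. Cernuschi-Frías, F. Gama, and D. Casaglia, "Deepest minimum criterion for biased affine estimation," *IEEE Trans. Signal Process.*, vol. 62, no. 9, pp. 2437–2449, 2014.

[4] A. Benavoli, L. Chisci, and A. Farina, "Estimation of constrained parameters with guaranteed MSE improvement," *IEEE Trans. Signal Process.*, vol. 55, no. 4, pp. 1264–1274, 2007.

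[5] W. Hoeffding, "Range preserving unbiased estimators in the multinomial case," *J. Amer. Statist. Assoc.*, vol. 79, pp. 712–714, 1984.

[6] A. Somekh-Baruch, A. Leshem, and V. Saligrama, "On the non-existence of unbiased estimators in constrained estimation problems," arXiv:1609.07415.

[7] C.-I. C. Lee, "Quadratic loss of order restricted estimators for treatment means with a control," *Ann. Statist.*, vol. 16, pp. 751–758, 1988.

[8] M. A. Fernández, C. Rueda, and B. Salvador, "The loss of efficiency estimating linear functions under restrictions," *Scand. J. Statist.*, vol. 26, pp. 579–592, 1999.

[9] J. Abowd *et al.*, "An uncertainty principle is a price of privacy-preserving microdata," in *Proc. NeurIPS*, 2021, arXiv:2110.13239.

[10] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Probl. Inf. Transm.*, vol. 16, pp. 120–133, 1980.

[11] A. Kneip, "Ordered linear smoothers," *Ann. Statist.*, vol. 22, pp. 835–866, 1994.

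[12] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, pp. 1302–1338, 2000.

[13] J. L. Hodges, Jr. and E. L. Lehmann, "Some applications of the Cramér-Rao inequality," in *Proc. 2nd Berkeley Symp. Math. Statist. Probab.*, 1951, pp. 13–22.

[14] P. J. Bickel, "Minimax estimation of the mean of a normal distribution when the parameter space is restricted," *Ann. Statist.*, vol. 9, pp. 1301–1309, 1981.

[15] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, pp. 335–343, 1973.

[16] R. E. Barlow, A. W. Marshall, and F. Proschan, "Properties of probability distributions with monotone hazard rate," *Ann. Math. Statist.*, vol. 34, pp. 375–389, 1963.

[17] L. Zhang, "Nearly optimal minimax estimator for high-dimensional sparse linear regression," *Ann. Statist.*, vol. 41, pp. 2149–2175, 2013.

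[18] A. Prasadan and M. Neykov, "Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint," arXiv:2406.05911.
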